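# Learning From Your Least Similar Neighbours: Mobility-Driven Federated Learning at an Optimal Size-Free Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mobile devices can relay models between edge servers. The MIDDLE framework of Zhang et al. uses model similarity to aggregate relayed models and to select devices, but its analysis assumes fixed weights and full participation. We prove that similarity changes what can be achieved. We study a rule, CENTER, in which each node minimizes its loss plus its largest dissimilarity to the models it receives. For arbitrary convex losses and recurring itineraries, we bound every device's loss plus its disagreement with any edge it visits. After $T$ rounds, this exceeds the worst-device loss of the best common model by $O(1/T)$. The bound does not depend on the network's size or topology, or on the dimension. Carrying one cumulative scalar gives a time-averaged version for arbitrary trajectories. No protocol has a better size-free rate, even with unlimited messages, and aggregation that ignores similarity can need exponentially more rounds. As a special case, smallest-enclosing-ball dynamics reach consensus in $O(D^2\log(1/\varepsilon))$ rounds on every graph of diameter $D$, in every dimension.

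**Keywords:** Federated Learning, Device Mobility, Model Similarity, Nonlinear Consensus.

## 1 INTRODUCTION

In hierarchical federated learning (HFL), each edge server sees a biased part of the data. Zhang et al. [1] observed that a moving device can bring an edge what other edges have learned. Their framework, MIDDLE, merges models on the device with similarity-dependent weights, and each edge favours devices whose updates are least similar to the global model. In their experiments it outperforms fixed-weight and loss-based alternatives. Their theorem covers a fixed weight with no selection, so it leaves open what similarity contributes.

Answering this raises two challenges. First, weights that depend on the models are asymmetric and are often zero, so there is no spectral gap to work with. For scalar models, comparison arguments can replace the gap [8], but they use the order of the real line. Second, an unusual carried model may be informative or merely stale, and a rule that favours unusual models has to cope with both.

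We propose CENTER, which derives on-device aggregation and in-edge selection from one minimax step. It measures dissimilarity by squared distance, where MIDDLE uses cosines. Mobility makes the data mixture at an edge unpredictable, so we measure performance by the worst-device loss [6], which bounds the loss on every mixture. We call a guarantee *size-free* if it does not depend on the numbers of devices and edges or on the model dimension.

Our contributions are as follows.

- **Recurring itineraries.** The last models satisfy an $O(1/T)$ bound on every device-edge link, with no network parameter and no heterogeneity assumption (Theorem 1).
- **Arbitrary trajectories.** With one cumulative scalar, the same rate holds on average along every chain of contacts (Theorem 2).
- **Optimality.** No protocol improves the size-free bound of Theorem 1 by more than a factor $8+o(1)$ (Theorem 3). Similarity-blind schemes can need $\Omega(M)$ rounds with $M$ devices, even with a cloud, where CENTER needs $O(\log^2M)$ (Theorem 4).
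- **Vector consensus.** Moving to the center of the smallest ball around one's neighbours halves the disagreement every $4(D+1)^2$ rounds (Corollary 3). To our knowledge, size-free bounds for this rule on general graphs were known only for scalars.

## 2 MOTIVATION

Two examples on the real line guide the design.

**Question 1:** *Why do fixed weights waste what a device carries?*

**Question 2:** *When does favouring dissimilar models fail?*

**Response to Question 1:** Suppose one of $K$ visitors brings the correct model $1$ and the others bring the initial model $0$. Their average is $1/K$, and each later relay dilutes the information again. The midpoint of the two least similar models is $1/2$ for every $K$. In higher dimensions the corresponding point is the center of the smallest enclosing ball, which also ignores duplicates.

**Response to Question 2:** Suppose a resident device holds $1$, and in every round a new visitor arrives holding $0$. The midpoint stays at $1/2$, since distance alone cannot tell which model is stale. This suggests two remedies. Contacts may recur, so that the stale side is itself corrected. Alternatively, each model may carry a number that breaks the symmetry. We prove that either suffices.

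## 3 PRELIMINARIES

### 3.1 Federated Learning

A *node* is a device or an edge, and there are finitely many. Node $v$ has a loss $f_v$ on $\mathbb R^d$. Edges have $f_v=0$ unless stated otherwise. The worst-device loss is

$$F(w)=\max_v f_v(w),\qquad F^*=\inf_w F(w).$$

If one model has zero loss on all devices, then $F$ and the usual weighted average have the same minimizers. In general they do not.

### 3.2 Device Mobility

Training proceeds in rounds $t=1,\dots,T$. During round $t$, each node offers its round-$(t-1)$ state to the nodes it meets, and it updates when the round ends. Let $N_v^t$ be the set of nodes whose states $v$ uses. We consider two regimes.

**Recurrent mobility.** The sets $N_v^t=N_v\ne\emptyset$ are the neighbourhoods of a fixed undirected graph $\mathcal G$, whose adjacent pairs we call *links*. Loops are allowed. In HFL, $\mathcal G$ is a bipartite *device-edge graph*: each device passes through each edge of its itinerary at least once per round. The order, timing and frequency of the visits are arbitrary, and other contacts are ignored.

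**Arbitrary mobility.** We require only $v\in N_v^t$. Contacts may be one-way or adversarial, and devices may be absent or unselected for any length of time. A cloud server can be included as another node with zero loss.

In the second regime, a *journey* is a sequence $(v_t)$ over consecutive rounds with $v_{t-1}\in N^t_{v_t}$. Waiting extends any journey to a *full* journey on rounds $0,\dots,T$.

Two full journeys are *$\ell$-linked* if, for every $t\le T-\ell$, a journey leads from the position of each at round $t$ to the position of the other at round $t+\ell$. We identify a node with the journey that stays there. The mobility has *flooding time* $D$ if any two full journeys are $D$-linked.

## 4 DESIGN OF CENTER

### 4.1 Overview

Node $v$ holds a model $w_v^t$ and a scalar *tag* $s_v^t$. Initial models are arbitrary, and $s_v^0=0$. The only parameter is a step size $\eta>0$.

**Algorithm 1: Round $t$ of CENTER at node $v$**

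1. Collect $(w_u^{t-1},s_u^{t-1})$ for $u\in N_v^t$.
2. Compute the following minimizer, and let $h_v^t$ be the minimum value:
$$w_v^t=\arg\min_w\Big\{2\eta f_v(w)+\max_{u\in N_v^t}\big(s_u^{t-1}+\|w-w_u^{t-1}\|^2\big)\Big\}.\tag{1}$$
3. Under recurrent mobility, set the *loss tag* $s_v^t=2\eta f_v(w_v^t)$. Under arbitrary mobility, set the *cumulative tag* $s_v^t=h_v^t$.

With loss tags, a device reports only its current model and loss, and no training history is kept.

### 4.2 On-Device Model Aggregation

Lemma 1 below associates convex weights $\lambda_u$ with (1), and shows that

$$w_v^t=\arg\min_w\Big\{f_v(w)+\frac{\|w-\hat w\|^2}{2\eta}\Big\},\qquad \hat w=\sum_u\lambda_uw_u^{t-1}.$$

A device therefore merges the models it has collected and trains from the result, as in FedProx [7]. The weights and the trained model are determined jointly.

If $f_v$ is $\beta$-smooth and $\eta\beta<1$, the device can solve (1) by repeatedly replacing $f_v$ with its linearization at the current point. The maximum in (1) is $2$-strongly convex, so this iteration contracts by a factor $\eta\beta$ per gradient.

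### 4.3 In-Edge Device Selection

At an edge, $w_v^t=\hat w$. Dropping time indices, the weights maximize the *diversity utility*

$$U(\lambda)=\min_w\sum_u\lambda_u\big(s_u+\|w-w_u\|^2\big)=\sum_u\lambda_us_u+\frac12\sum_{u,u'}\lambda_u\lambda_{u'}\|w_u-w_{u'}\|^2.\tag{2}$$

Indeed, $U(\lambda)\le h_v^t$ for all convex weights, with equality for those of Lemma 1.

Only candidates attaining the maximum in (1) receive positive weight. These are the devices least similar to the new edge model, after adjusting for their tags. When the tags are equal, the edge moves to the center of the smallest ball containing the candidates.

## 5 THEORETICAL ANALYSIS

**Assumption 1.** Every $f_v:\mathbb R^d\to[0,\infty]$ is proper, closed and convex.

This assumption is in force throughout. For a comparison model $z$, write $R=\max_v\|w_v^0-z\|$.

### 5.1 A Single Round

By the definition of $h_v^t$, every $u\in N_v^t$ satisfies

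$$2\eta f_v(w_v^t)+s_u^{t-1}+\|w_v^t-w_u^{t-1}\|^2\le h_v^t.\tag{3}$$

**Lemma 1.** *There are weights $\lambda^t_{vu}\ge0$, summing to one and supported on the $u\in N_v^t$ for which (3) is an equality, such that for all $z$,*

$$h_v^t+\|z-w_v^t\|^2\le 2\eta f_v(z)+\sum_u\lambda^t_{vu}\big(s_u^{t-1}+\|z-w_u^{t-1}\|^2\big).\tag{4}$$

**Proof.** The objective in (1) is proper, closed and strongly convex, so it has a unique minimizer. The maximum term is finite everywhere, and its subdifferential is the convex hull of the gradients of its active terms. The optimality condition therefore gives weights on the active terms for which $w_v^t$ minimizes the right side $L(z)$ of (4). Since these terms are active, $L(w_v^t)=h_v^t$. Since $L$ is $2$-strongly convex, $L(z)\ge L(w_v^t)+\|z-w_v^t\|^2$. ∎

### 5.2 Recurrent Mobility

The main observation is that the weights which aggregate the models also control the values $h$.

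**Lemma 2.** *Under recurrent mobility with loss tags, for all $v$ and $t\ge3$,*

$$h_v^t\le\sum_u\lambda^t_{vu}h_u^{t-1}.$$

**Proof.** Apply (4) with $z=w_v^{t-2}$, for which $2\eta f_v(z)=s_v^{t-2}$. This gives

$$h_v^t\le\sum_u\lambda^t_{vu}\Big(2\eta f_u(w_u^{t-1})+s_v^{t-2}+\|w_u^{t-1}-w_v^{t-2}\|^2\Big).$$

Each neighbour $u$ used the state of $v$ in round $t-1$. By (3) at node $u$, its term is at most $h_u^{t-1}$. ∎

Let $F_{\mathcal G}(z)$ be the largest value of $f_u(z)+f_v(z)$ over links $uv$. In a device-edge graph with zero edge losses, $F_{\mathcal G}=F$.

**Theorem 1.** *Under recurrent mobility with loss tags, for every even $T\ge2$, every $z$, and all adjacent $u,v$,*

$$f_u(w_u^{T-1})+f_v(w_v^T)+\frac{\|w_u^{T-1}-w_v^T\|^2}{2\eta}\le F_{\mathcal G}(z)+\frac{R^2}{\eta T}.$$

*In particular, in a device-edge graph, every device $m$ and every edge $n$ on its itinerary satisfy*

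$$f_m(w_m^{T-1})+\frac{\|w_m^{T-1}-w_n^T\|^2}{2\eta}\le F(z)+\frac{R^2}{\eta T}.\tag{5}$$

**Proof.** We may assume $F_{\mathcal G}(z)<\infty$. Fix the execution and define a random walk backwards in time. Set $V_T=v$, and given $V_t$, draw $V_{t-1}$ according to the weights $\lambda^t_{V_t,\cdot}$. Put

$$H_t=\mathbb E\,h^t_{V_t},\qquad S_t=\mathbb E\,s^t_{V_t},\qquad \Phi_t=\mathbb E\|w^t_{V_t}-z\|^2.$$

Taking expectations in (4), (3) and Lemma 2 gives, respectively,

$$H_t+\Phi_t\le 2\eta\,\mathbb Ef_{V_t}(z)+S_{t-1}+\Phi_{t-1}\qquad(t\ge1),\tag{6}$$

$$S_t+S_{t-1}\le H_t\qquad(t\ge1),\tag{7}$$

$$H_t\le H_{t-1}\qquad(t\ge3).\tag{8}$$

Let $t\ge 2$ be even. Add (6) for rounds $t$ and $t-1$, and use (7) to cancel $S_{t-1}+S_{t-2}$ against $H_{t-1}$. Since $V_t$ and $V_{t-1}$ are adjacent,

$$H_t+\Phi_t\le\Phi_{t-2}+2\eta F_{\mathcal G}(z).$$

By (8), $H_t\ge H_T=h_v^T$. Summing over $t=2,4,\dots,T$ and using $\Phi_0\le R^2$ yields

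$$h_v^T\le2\eta F_{\mathcal G}(z)+\frac{2R^2}{T}.$$

Now apply (3) at round $T$ and divide by $2\eta$. ∎

**Remark 1.** The walk stays within distance $T$ of $v$, so the maxima defining $R$ and $F_{\mathcal G}$ may be restricted to that ball. The theorem applies even when $T$ is far smaller than the diameter. No lower bound on the weights is needed.

### 5.3 Arbitrary Mobility

When contacts do not recur, Lemma 2 can fail. The cumulative tag takes its place.

**Theorem 2.** *Under arbitrary mobility with cumulative tags, for every $z$ and every full journey $(v_t)$,*

$$\frac1T\sum_{t=1}^T\Big(f_{v_t}(w^t_{v_t})+\frac{\|w^t_{v_t}-w^{t-1}_{v_{t-1}}\|^2}{2\eta}\Big)\le F(z)+\frac{R^2}{2\eta T}.$$

**Proof.** Since $s_v^t=h_v^t$, induction using (4) shows that every node satisfies

$$s_v^t+\|w_v^t-z\|^2\le R^2+2\eta tF(z).$$

By (3), $2\eta$ times the $t$-th summand is at most $s^t_{v_t}-s^{t-1}_{v_{t-1}}$. These differences sum to $s^T_{v_T}\le R^2+2\eta TF(z)$. ∎

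The bound holds for all journeys at once, including those chosen in hindsight. This lets us compare different nodes. For a full journey $J=(v_t)$, define its average model and its length by

$$\bar w_J=\frac1T\sum_{t=1}^Tw^t_{v_t},\qquad \Lambda_J=\sum_{t=1}^T\|w^t_{v_t}-w^{t-1}_{v_{t-1}}\|.$$

Let $\Lambda=\max_J\Lambda_J$.

**Lemma 3.** *If $J$ and $J'$ are $\ell$-linked and $T\ge2\ell$, then $\|\bar w_J-\bar w_{J'}\|\le2\ell\Lambda/T$.*

**Proof.** Let $p_t$ and $p'_t$ be the models along $J$ and $J'$. Start on either journey at a round in $\{1,\dots,\ell\}$, and cross to the other every $\ell$ rounds. Each of these $2\ell$ choices gives a journey of length at most $\Lambda$. By the triangle inequality,

$$\sum_{t=1}^{T-\ell}\|p'_{t+\ell}-p_t\|+\sum_{t=1}^{T-\ell}\|p_{t+\ell}-p'_t\|\le2\ell\Lambda.$$

By symmetry, assume the first sum is at most $\ell\Lambda$. For $1\le t\le\ell$, the models $p'_t$ and $p_{T-\ell+t}$ lie on a common journey, so their distance is at most $\Lambda$. The lemma follows from

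$$T(\bar w_{J'}-\bar w_J)=\sum_{t=1}^{T-\ell}(p'_{t+\ell}-p_t)+\sum_{t=1}^{\ell}(p'_t-p_{T-\ell+t}).\qquad∎$$

### 5.4 What Each Edge Learns

We first bound the loss of an edge model on a device that the edge may never meet.

**Corollary 1.** *Let device $m$ have a $\beta$-smooth loss, and let $n$ be an edge.*

*(a) Under recurrent mobility on a device-edge graph, if $m$ and $n$ are at distance $\ell$ and $T$ is even, then*

$$f_m(w_n^T)\le\big(1+\ell\sqrt{\eta\beta}\big)^2\Big(F(z)+\frac{R^2}{\eta T}\Big).$$

*(b) Under arbitrary mobility, if $m$ and $n$ are $\ell$-linked and $T\ge2\ell$, then*

$$f_m(\bar w_n)\le\big(1+2\ell\sqrt{\eta\beta}\big)^2\Big(F(z)+\frac{R^2}{2\eta T}\Big).$$

**Proof.** A nonnegative $\beta$-smooth function satisfies $\|\nabla f\|^2\le2\beta f$, so $\sqrt{f_m}$ is $\sqrt{\beta/2}$-Lipschitz. In each part, let $\theta$ be the last factor of the bound.

For (a), applying (5) along a shortest path gives $\|w_n^T-w_m^{T-1}\|\le\ell\sqrt{2\eta\theta}$ and $f_m(w_m^{T-1})\le\theta$.

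For (b), Theorem 2 and Jensen's inequality give $f_m(\bar w_m)\le\theta$. Theorem 2 and Cauchy–Schwarz give $\Lambda/T\le\sqrt{2\eta\theta}$. Lemma 3 then gives $\|\bar w_n-\bar w_m\|\le2\ell\sqrt{2\eta\theta}$.

In both cases the Lipschitz bound finishes the proof. ∎

If $F(z)=0$ and $\eta=1/\beta$, part (a) reads $f_m(w_n^T)\le(\ell+1)^2\beta R^2/T$. An edge thus fits *all* devices within distance $\ell$ to a fixed accuracy in $O(\ell^2)$ rounds, however many there are.

When $F^*>0$, one extra model coordinate removes the multiplicative factor. We use the standard epigraph reformulation (see, e.g., [17]).

**Corollary 2.** *Let the device losses be $G$-Lipschitz, and let $z$ minimize $F$. Run CENTER from $(w_v^0,0)$, giving every node, including the edges, the loss*

$$\tilde f_v(w,\xi)=\begin{cases}G\xi&\text{if }f_v(w)\le G\xi,\\ \infty&\text{otherwise.}\end{cases}$$

*Under recurrent mobility, let $D\ge1$ be the diameter of $\mathcal G$, take $T$ even, and use last models. Under arbitrary mobility, let $D$ be the flooding time, take $T\ge2D$, and use average models. Put $\tilde R^2=R^2+(F^*/G)^2$ and $\eta=\tilde R/(GD\sqrt T)$. Then the $w$-component at every edge satisfies*

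$$F(w)\le F^*+\frac{18\,GD\tilde R}{\sqrt T}.$$

**Proof.** Put $\sigma=\tilde R/\sqrt T=\eta GD$. We compare with $(z,F^*/G)$, where every $\tilde f_v$ equals $F^*$. The function $f_m(w)-G\xi$ is $\sqrt2G$-Lipschitz. Hence any $(w,\xi)$ within distance $\rho$ of the domain of every $\tilde f_m$ satisfies

$$F^*\le F(w)\le G\xi+\sqrt2G\rho.\tag{9}$$

*Recurrent mobility.* Let $r$ be the largest distance between a round-$(T-1)$ model and an adjacent round-$T$ model. Follow shortest paths, alternating between these two rounds. This shows that all models of both rounds satisfy (9) with $\rho=Dr$.

Apply Theorem 1 to a pair attaining $r$, and bound its two losses below by (9). We get $r^2\le4\sqrt2\sigma r+2\sigma^2$, so $r\le6\sigma$. Theorem 1 on any link of edge $n$ gives

$$2G\xi_n^T\le2F^*+GD\sigma+Gr.$$

By (9), $F(w_n^T)\le F^*+(\tfrac12+3+6\sqrt2)GD\sigma$.

*Arbitrary mobility.* Let $r=\Lambda/T$. The average model of device $m$ lies in the convex domain of $\tilde f_m$. By Lemma 3, every journey average therefore satisfies (9) with $\rho=2Dr$.

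Apply Theorem 2 to a longest journey, using Cauchy–Schwarz and (9). We get $r^2\le4\sqrt2\sigma r+\sigma^2$, so again $r\le6\sigma$. For the journey that stays at $n$, Theorem 2 gives $G\bar\xi_n\le F^*+GD\sigma/2$. By (9), $F(\bar w_n)\le F^*+(\tfrac12+12\sqrt2)GD\sigma$.

Both constants are below $18$. ∎

Without losses, Theorem 1 gives the convergence rate of a classical consensus rule [12].

**Corollary 3.** *On a connected graph of diameter $D$, let all nodes repeatedly and simultaneously move to the center of the smallest ball containing their own and their neighbours' vectors. Let $\Delta_t$ be the largest distance between two vectors after $t$ rounds. For every dimension and every even $T\ge2$,*

$$\Delta_T\le\frac{(D+1)\Delta_0}{\sqrt T}.$$

*In particular, $\Delta$ at least halves every $4(D+1)^2$ rounds. The order $D^2$ is tight.*

**Proof.** This is CENTER with zero losses and a loop at each node. Let $z$ be the center of the smallest ball containing all initial vectors. Formula (2) with zero tags gives $R^2\le\Delta_0^2/2$. By Theorem 1, $\|w_u^{T-1}-w_v^T\|\le\Delta_0/\sqrt T$ on every link and loop.

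Any two nodes are joined by a walk of even length at most $D+1$. Alternating between rounds $T$ and $T-1$ along this walk proves the bound. The rule has no memory, so the bound can be applied repeatedly.

For tightness, place a cycle of $k\ge5$ nodes on a regular $k$-gon. Each round scales the polygon by exactly $\cos(2\pi/k)$. ∎

## 6 COMPARISON WITH OTHER PROTOCOLS

### 6.1 Unrestricted Protocols

A *protocol* may use full knowledge of the graph, node identifiers, shared randomness, unlimited computation and unlimited messages between neighbours. Each node initially knows only its own loss. After $T$ rounds, node $v$ outputs a model $y_v$.

**Theorem 3.** *For all $\eta,\beta,R>0$ and $T\ge1$, there is a device-edge graph with the following property. For every protocol, there are nonnegative convex $\beta$-smooth device losses with a common zero of norm $R$, and a link $mn$, such that*

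$$\mathbb E\Big[f_m(y_m)+\frac{\|y_m-y_n\|^2}{2\eta}\Big]\ge\frac{R^2}{8\big(\eta(T+2)+1/\beta\big)}.$$

**Proof.** Let $k=4(T+1)$ and take the hypercube $\{\pm1\}^k$. Its even vertices are devices and its odd vertices are edges. In $\mathbb R^k$, define

$$a_v=\frac{v}{\sqrt k},\qquad g_m(w)=\frac\beta2\Big(\frac R2-\langle a_m,w\rangle\Big)_+^2.$$

First run the protocol with $f_m=g_m$ for all $m$, and fix its randomness. Choose an edge $n$ uniformly, and two independent uniform neighbours $m,m'$ of $n$. The pair $(m,m')$ is exchangeable, and $\mathbb E[a_{m'}\mid m]=\theta a_m$ with $\theta=(1-2/k)^2$. Writing $A=\mathbb E\langle a_m,y_m\rangle$, we have

$$\mathbb E\langle a_m-a_{m'},\,y_m-y_{m'}\rangle=2(1-\theta)A,\qquad \mathbb E\|a_m-a_{m'}\|^2=2(1-\theta).$$

Cauchy–Schwarz, followed by the independence of $m$ and $m'$ given $n$, yields

$$2(1-\theta)A^2\le\mathbb E\|y_m-y_{m'}\|^2\le2\,\mathbb E\|y_m-y_n\|^2.$$

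Moreover, $1-\theta=\frac1{T+1}-\frac1{4(T+1)^2}\ge\frac1{T+2}$. By Jensen's inequality, the average over links of the quantity in the theorem is at least

$$\frac\beta2\Big(\frac R2-A\Big)_+^2+\frac{A^2}{2\eta(T+2)}\ \ge\ \frac{R^2/4}{2/\beta+2\eta(T+2)}.$$

The last step uses $(R/2-A)_++|A|\ge R/2$ and Cauchy–Schwarz. Averaging over the protocol's randomness, some fixed link $mn$ meets the claimed bound in expectation.

Now replace by zero the loss of every device at distance more than $T+1$ from this $n$. The change cannot reach $m$ or $n$ in $T$ rounds, so their outputs are unaffected. Every remaining device $j$ satisfies

$$\langle a_j,Ra_n\rangle\ge R\Big(1-\frac{2(T+1)}k\Big)=\frac R2.$$

Thus $Ra_n$ is a common zero of the new losses. ∎

**Remark 2.** Started at the origin, CENTER achieves $R^2/(\eta T)$ on these instances by (5). So momentum, control variates and longer messages cannot improve the size-free rate. The hard network is exponentially large in $T$, and the theorem does not exclude better bounds that depend on network size.

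### 6.2 Similarity-Blind Schemes

Consider schemes in which each round has a device stage, an edge stage and, optionally, a cloud stage. In its stage, a node forms a convex combination of models from earlier stages. A device may then train on the result.

Call the scheme *similarity-blind* if its weights depend only on the graph, the time, its randomness and, except at the cloud, the loss values observed by devices within distance two. This includes the fixed on-device coefficient analysed in [1], FedMes-style averaging [4], and loss-based selection as in Oort [5].

We assume that training on the zero loss changes nothing, and that training on $\frac\beta2(w-R)^2$ maps $[0,R]$ into itself. Both hold for proximal steps and for any number of gradient steps of size at most $1/\beta$.

**Theorem 4.** *Fix a device-edge graph, an edge $n$, and a nonempty set $S$ of devices at pairwise distances greater than four. Let $d=1$ and start all models at $0$. For every similarity-blind scheme there is $j\in S$ such that, when $f_j(w)=\frac\beta2(w-R)^2$ and all other losses are zero,*

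$$\mathbb Ef_j(w_n^T)\ge\frac{\beta R^2}2\Big(1-\frac{2T}{|S|}\Big)_+^2.$$

**Proof.** Fix the randomness and run the scheme with all losses zero. Trace $w_n^T$ backwards, choosing each predecessor with its aggregation weight. The trace contains at most $2T$ non-initial device or edge models.

Let $B_j$ be the ball of radius two around $j$, and let $p_j$ be the probability that one of these models belongs to a node of $B_j$. The balls are disjoint, so $\sum_{j\in S}p_j\le2T$.

Now give device $j$ its nonzero loss. All models stay in $[0,R]$. Outside $B_j$, the weights are unchanged and training has no effect. By induction over stages, each model is at most $R$ times the probability that its original trace meets a non-initial model in $B_j$. Hence $w_n^T\le Rp_j$.

Averaging over the randomness, some $j$ has $\mathbb Ew_n^T\le2RT/|S|$. Jensen's inequality completes the proof. ∎

**Remark 3.** Arrange the edges in a complete binary tree of depth $k\ge3$, with one device commuting between each parent and child. There are $M=2^{k+1}-2$ devices. Let $n$ be the root, and let $S$ contain one last-level device for each parent of leaves, so that $|S|=2^{k-1}$.

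For $T\le2^{k-3}$, Theorem 4 leaves an expected loss of at least $\beta R^2/8$, even with cloud aggregation in every round. CENTER with $\eta=1/\beta$ and no cloud has loss at most $4k^2\beta R^2/T$ for even $T$, by Corollary 1(a). This is the gap between $\Omega(M)$ and $O(\log^2M)$ rounds.

## 7 RELATED WORK

**Mobility in HFL.** Feng et al. [2] and Zhang et al. [1] use cosine similarity to weight the models of moving devices. Chen et al. [3] analyse how mobility mixes data under hierarchical averaging. The combination of on-device merging with selection by dissimilarity comes from [1]. We know of no earlier size-free guarantee for this combination, or of a proved separation from similarity-blind aggregation.

**Nonlinear consensus.** The closest result is due to Amir, Nazarov and Peres [8]. They prove that scalar midrange dynamics converge in $O(D^2\log(1/\varepsilon))$ sweeps. They allow any update order, whereas Corollary 3 is synchronous. Their argument uses the order of the reals, and applying their rule coordinatewise can leave the convex hull of the models.

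For vectors, Függer and Nowak [9] obtain dimension-free contraction when every two nodes have a common in-neighbour, and treat other networks by relaying values over many rounds. Recent work studies enclosing-ball centers in that common-neighbour setting [10] and in approximate agreement [11]. The rule itself goes back to robot gathering [12], where bounds in higher dimensions exploit distance-based visibility [13]. Corollary 3 holds on every fixed connected graph without relaying.

**Distributed optimization.** Analyses based on linear mixing [14–16] give bounds that depend on network size or a spectral gap. Hu and Chen [17] treat min-max problems by alternating projections. Floréen et al. [18] determine the best size-free approximation ratio for max-min linear programs of bounded degree, a different problem.

**Techniques.** Lemma 1 is a standard three-point inequality, of the kind Csiszár and Tusnády use for alternating minimization [19]. Lemma 2 plays the role of the gradient commutation inequality in Bakry–Émery theory, and the summation in Theorem 1 follows the proof of the reverse Poincaré inequality [20]. For linear averaging, that commutation requires nonnegative curvature. Our contribution is that minimax weights provide it on every graph, even with local losses. The cumulative tag is related to logical clocks [21] and optimal quadratic averaging [22]. Theorem 3 combines the hypercube's Poincaré inequality with the usual indistinguishability argument for local algorithms [23].

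## 8 CONCLUSION

Aggregating and selecting by dissimilarity gives mobility-driven FL a convergence rate independent of the size and topology of the network. The rate is optimal among size-free guarantees, and similarity-blind schemes can be exponentially slower.

Our results concern convex losses, exact solutions of (1), and the worst-device objective. They do not establish convergence of MIDDLE's cosine rule. Optimality is proved for the link guarantee (5), and we do not claim it for the distance dependence in Corollaries 1 and 2. For example, when $D$ is known and $T\gg D$, flooding the worst device's subgradient gives error $O(GR\sqrt{D/T})$. It remains open whether the factor $\ell^2$ in Corollary 1 can be reduced by a size-free rule that sends one model per contact.
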